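# From Log-Linear Learning to Round-Optimal Reinforcement Learning in Submodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much welfare simultaneously learning agents can secure quickly in coverage games and other submodular games. We first show that log-linear learning and its partial-synchronous variants can stay near half of the optimal welfare for exponentially many rounds, under every temperature schedule. We then give a fully synchronous reinforcement rule that uses no communication and secures a $1-1/e-\varepsilon$ fraction of the optimum in a number of rounds that does not depend on the number of players. With at most $m$ actions per player and fixed $\varepsilon$, it needs $O(\log m/\log\log m)$ rounds of expected payoffs, which is optimal. It needs $O(\log m)$ rounds of realized payoff vectors, or $O(m\log m)$ rounds if players observe only the payoff they receive. The same rule maximizes a monotone submodular function over any matroid on $n$ elements, within $1-1/e-\varepsilon$, using $O(\log n/\log\log n)$ parallel batches of value queries. This improves the $O(\log^2 n)$ bound for matroids and the $O(\log n)$ bound for cardinality constraints, and it matches the lower bound of Balkanski and Singer.

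## 1. Introduction

Many tasks given to multi-agent systems, such as sensor placement and multi-robot coverage, have a submodular objective: an agent contributes less when others already contribute more. Paying each agent its marginal contribution turns such a task into a potential game whose potential is the welfare. Every Nash equilibrium of this game has at least half of the optimal welfare (Vetta, 2002), and no-regret play has the same guarantee in the long run (Roughgarden, 2015).

Log-Linear Learning (LLL) promises more, because its stochastically stable states maximize the potential (Blume, 1993). Marden and Shamma (2012) relaxed its requirements on the timing of revisions and on the available actions. Hasanbeig and Pavel (2018) combined the two relaxations in Partial-Synchronous Binary LLL (P-SBLLL), with the aim of accelerating multi-robot coverage. They also proposed a reinforcement rule with two layers of aggregation. Their guarantees are asymptotic, and their evidence on speed is numerical. The general finite-time bounds for LLL are exponential in the number $N$ of players (Maddux et al., 2024). Rules that interpolate between LLL and best response in submodular games are studied in (Singh and Brown, 2026).

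With polynomially many evaluations of the welfare, the best possible guarantee is $1-1/e$ (Nemhauser and Wolsey, 1978). A central planner attains it with the continuous greedy algorithm (Calinescu et al., 2011). It can also be attained by redesigning the utilities or the potential (Gairing, 2009; Filmus and Ward, 2014), by online learning (Streeter et al., 2009), and by message passing (Robey et al., 2021; Rezazadeh and Kia, 2023). The iteration bounds of these methods grow with $N$.

The benefit of acting simultaneously has also been studied for a central planner that evaluates the welfare in parallel batches. On a ground set of size $n$, any constant guarantee needs $\Omega(\log n/\log\log n)$ batches (Balkanski and Singer, 2018). Under a cardinality constraint, $O(\varepsilon^{-2}\log n)$ batches give $1-1/e-\varepsilon$ (Balkanski et al., 2019a; Ene and Nguyen, 2019; Fahrbach et al., 2019). Choosing one action per player is a matroid constraint. For matroids and fixed $\varepsilon$, the best bounds we know of are of order $\log n\cdot\log(\text{rank})$ or $\log^2 n$ (Balkanski et al., 2019b; Chekuri and Quanrud, 2019; Ene et al., 2019).

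We show that one simple reinforcement rule is optimally fast in both settings. Our contributions are the following.

- **A barrier for LLL.** In some coverage games, LLL, binary LLL and P-SBLLL stay near efficiency $1/2$ for $e^{\Omega(N)}$ rounds from a random start, however the temperatures are chosen (Theorem 2).

- **Learning in time independent of $N$.** We introduce Capped Second-Order Learning (CSOL). All players update together, exchange no messages, and know neither $N$ nor the scale of the payoffs. CSOL attains efficiency $1-1/e-\varepsilon$ in every submodular game (Theorem 8). For fixed $\varepsilon$ and at most $m$ actions per player, it compares as follows with the lower bounds of Proposition 10.

| Feedback | Rounds used by CSOL | Rounds needed by any rule |
|---|---|---|
| Expected payoff of each own action | $O(\log m/\log\log m)$ | $\Omega(\log m/\log\log m)$ |
| Realized payoff of each own action | $O(\log m)$ | $\Omega(\log m/\log\log m)$ |
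| Received payoff only | $O(m\log m)$ | $\Omega(m)$ |

- **The adaptive complexity of submodular maximization.** The analysis allows any downward-closed convex constraint that couples the players. It follows that $\Theta(\log n/\log\log n)$ batches are necessary and sufficient for the ratio $1-1/e-\varepsilon$ under matroid constraints (Theorem 12). To our knowledge, the upper bound is new even for a cardinality constraint.

## 2. Background

There are $N$ players. Player $i$ has a nonempty set $\mathcal A^i$ of at most $m$ actions, where $m\ge2$, and may also stay idle. The sets $\mathcal A^i$ are disjoint, and their union is $E$. A profile is a set $\alpha\subseteq E$ with at most one element from each $\mathcal A^i$. We write $\alpha^{-i}=\alpha\setminus\mathcal A^i$. Inequalities between vectors are coordinatewise.

### 2.1 Submodular Games

For $\Phi:2^E\to\mathbb R$, let $\Phi(a\mid S)=\Phi(S\cup\{a\})-\Phi(S)$.

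**Definition (Submodular Game).** The welfare $\Phi$ is *monotone submodular* if $\Phi(\emptyset)=0$ and $\Phi(a\mid S)\ge\Phi(a\mid S')\ge0$ for all $a\in E$ and $S\subseteq S'$. In the associated game, an idle player receives $0$, and a player using $a\in\mathcal A^i$ receives
$$u^i(a,\alpha^{-i})=\Phi(a\mid\alpha^{-i}).$$

This is a potential game with potential $\Phi$. Let $\Phi^*$ be the largest welfare of a profile. In a *coverage game*, each action covers a set of targets with nonnegative worths, and $\Phi$ is the total worth covered.

Mixed profiles form the set
$$\mathcal X=\Big\{x\in\mathbb R_+^E:\ \sum_{a\in\mathcal A^i}x_a\le1\text{ for all }i\Big\}.$$
We write $\alpha\sim x$ when the players choose independently, using $a$ with probability $x_a$ and idling with the remaining probability. For $\alpha\sim x$ and $a\in\mathcal A^i$, define
$$F(x)=\mathbb E\,\Phi(\alpha),\qquad Y_a(x)=\Phi(a\mid\alpha^{-i}),\qquad g_a(x)=\mathbb E\,Y_a(x).$$
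The next lemma is standard.

**Lemma 1.** *Let $x\le x'\le p$ be points of $\mathcal X$, and let $\theta\in[0,1]$. Then*

*(a) $F(x')-F(x)\ge\langle g(p),x'-x\rangle$;*

*(b) $F(x+\theta(p-x))-F(x)\ge\theta\,(F(p)-F(x))$.*

**Proof:** For each $i$ we have $F(x)=\mathbb E\,\Phi(\alpha^{-i})+\sum_{a\in\mathcal A^i}x_ag_a(x)$. Neither the first term nor these $g_a(x)$ depend on player $i$'s strategy. Hence $F$ is a polynomial with gradient $g$.

If $x\le x'$, draw $\alpha'\sim x'$ and retain each $a\in\alpha'$ independently with probability $x_a/x'_a$. This produces $\alpha\sim x$ with $\alpha\subseteq\alpha'$, so $g(x)\ge g(x')\ge0$. Integrating the gradient from $x$ to $x'$ gives (a). The same monotonicity makes $F$ concave on the segment from $x$ to $p$, which gives (b). $\square$

### 2.2 Learning in Games

In each round the players choose a mixed profile $x$ and draw $\alpha\sim x$. We consider three kinds of feedback for player $i$:

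1. *Expected feedback:* $g_a(x)$ for all $a\in\mathcal A^i$.
2. *Realized feedback:* $u^i(a,\alpha^{-i})$ for all $a\in\mathcal A^i$. Standard LLL uses this information.
3. *Payoff-based feedback:* only the payoff of the action played.

**Definition (Uncoupled Rule).** A rule is *uncoupled* if each player's choices depend only on its own past actions and feedback, private randomness, the round number, $m$, and an accuracy parameter. It *attains efficiency $\rho$ in $r$ rounds* if, after $r$ rounds, the players select a profile $\alpha$ with $\mathbb E\,\Phi(\alpha)\ge\rho\,\Phi^*$.

The players can keep this profile from then on. They can also continue with one better response at a time, which leads to a Nash equilibrium without lowering the welfare.

#### 2.2.1 Log-Linear Learning

A player's *options* are its actions together with idling. In each round a set of players revises, and the others repeat their options.

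Under the standard rule, a reviser with temperature $\tau>0$ picks each option with probability proportional to $e^{u/\tau}$, where $u$ is the option's payoff against the current profile.

Under the binary rule, a reviser draws a trial option uniformly and adopts it with probability
$$\frac{e^{u'/\tau}}{e^{u/\tau}+e^{u'/\tau}}.$$
Here $u$ is its current payoff and $u'$ is the payoff of the trial. In binary LLL, $u'$ is evaluated against the current profile. In P-SBLLL, it is evaluated at the profile in which all revisers use their trials.

We call each of these a *log-linear process*. Temperatures may depend on the player and on the entire history. The sets of revisers are arbitrary, provided they are chosen independently of the play.

#### 2.2.2 Reinforcement Learning

A reinforcement learner keeps a score $Q_a$ for each of its actions and shifts probability toward high scores. Hasanbeig and Pavel (2018) use the update
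$$x^i\leftarrow(1-\vartheta)x^i+\vartheta\,BR^i(Q^i),\tag{1}$$
where $\vartheta$ is constant and $BR^i$ puts all probability on an action of highest score. Our rule keeps this form but limits the probability that the best response may assign to each action.

## 3. Log-Linear Learning in Finite Time

The following theorem shows that the asymptotic optimality of LLL gives no worst-case advantage over an arbitrary Nash equilibrium on subexponential time scales.

**Theorem 2.** *Let $0<\delta\le1/2$, let $m\ge16/\delta$, and let $N$ be even. There is a coverage game with $N$ players and $m$ actions each in which the following holds. Every log-linear process started from a uniformly random profile has welfare at most $(1/2+2\delta)\Phi^*$ throughout its first $r$ rounds, with probability at least $1-(2r+1)e^{-\delta N/24}$.*

**Proof:** Let $h=N/2$. Take an $h\times h$ grid of targets, each of worth $1/h$, with one player for each row and one for each column. Every player has $m-1$ *default* actions and one alternative.

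- A row player's defaults cover its row. Its alternative covers a private target of worth $1-\delta$.
- A column player's defaults cover a private target of worth $\delta$. Its alternative covers its column.

The profile of alternatives shows that $\Phi^*\ge(2-\delta)h$.

Call a profile *calm* if at most $\delta h$ players are off default, counting idle players. A calm profile has welfare at most $(1+2\delta)h\le(1/2+2\delta)\Phi^*$. Against any calm profile, a row player's defaults pay at least $1-\delta$ and its other options pay at most $1-\delta$. The same holds for a column player with threshold $\delta$.

Put $q=2/(m+1)\le\delta/8$. As long as the current profile and the joint trial profile are calm, we therefore have two facts:

- A standard revision selects a non-default option with probability at most $q$.
- A binary revision accepts a move off default with probability at most $1/2$, and a move back to default with probability at least $1/2$.

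For every player and round, draw independently a uniform trial option and a uniform $U\in[0,1]$. A standard reviser selects a non-default option exactly when $U$ is below the probability of doing so. A binary reviser accepts exactly when $U$ is below the acceptance probability.

Initially, mark the players that are off default. After a standard revision, the reviser is marked exactly when $U<q$. After a binary revision with $U<1/2$, it is marked exactly when its trial is non-default. All other marks are unchanged.

Given the sets of revisers, the marks at any fixed time are independent Bernoulli$(q)$ variables. So are the indicators of non-default trials in any fixed round. Each of these $2r+1$ counts has mean at most $\delta h/4$. By the Chernoff bound, each exceeds $\delta h/2$ with probability at most $e^{-\delta h/12}$.

Suppose that none of them exceeds $\delta h/2$. We claim that every off-default player is marked at all times. This holds initially. If it holds before a round, then the current and trial profiles are calm, and the two facts above apply. A standard reviser with $U\ge q$ ends on default. A binary reviser that ends unmarked either had $U<1/2$ and a default trial, or had $U\ge1/2$ and was on default already. In both cases it ends on default. The claim follows by induction, so all profiles are calm. $\square$

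## 4. Capped Second-Order Learning

We define the rule for a general constraint set, so that one analysis serves both games and centralized optimization.

**Assumption 1.** The set $\mathcal P\subseteq\mathcal X$ is compact, convex and downward closed, meaning that $0\le y\le x\in\mathcal P$ implies $y\in\mathcal P$. A point $\nu\in\mathcal P$ is known with $\nu_a\ge1/M$ for all $a$, where $M\ge2$.

From now on, $\Phi^*=\max\{\Phi(\alpha):\mathbf 1_\alpha\in\mathcal P\}$. For a game, we take $\mathcal P=\mathcal X$ and $M=m$, and let $\nu$ be uniform on each $\mathcal A^i$.

Given $\varepsilon\in(0,1)$, set
$$\delta=\frac\varepsilon7,\qquad L=\lceil\ln M\rceil,\qquad T=\left\lceil\frac{2L}{\delta\ln(1+\delta L/2)}\right\rceil,\tag{2}$$
$$K=\frac{\delta T}{2},\qquad\vartheta=\frac{L}{T+L},\qquad\mu=\frac{1-6\delta}{T}.$$
Since $\ln(1+v)\le v$, we have $T\ge4/\delta^2$ and $K>1$.

CSOL maintains two aggregates: an exploratory strategy $x_t$ and a committed strategy $c_t$.

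> **CSOL.** Start with $x_0=\nu$ and $c_0=0$. In each stage $t=0,\dots,T-1$:
>
> 1. Play $p_t=c_t+\delta(x_t+\nu)$ and form estimates $Q_t\ge0$ of $g(p_t)$.
> 2. Choose a *capped best response* $z_t\in\arg\max\{\langle Q_t,z\rangle:\ z\in\mathcal P,\ z\le Kx_t\}$.
> 3. Set $x_{t+1}=(1-\vartheta)x_t+\vartheta z_t$.
> 4. Set $c_{t+1}=c_t+\mu z_t+2\mu(p_t-c_t)$.
>
> Output $c_T$. In a game, the players then draw $\alpha\sim c_T$.

When $\mathcal P=\mathcal X$, step 2 separates across players. Each player goes through its actions in decreasing order of score and gives action $a$ probability up to $Kx_{t,a}$, until it has assigned total probability one. The rule is then uncoupled.

Uncapped simultaneous best responses can all go to the same target, so that the observed payoffs overstate the gain in welfare. The cap ensures that everything added to $c_t$ was already present in the play when those payoffs were observed. Its cost is that a good action of small probability cannot be used in full. We will see that this happens to each action in only a small fraction of the stages.

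Several ingredients have precedents. Step 4 is a continuous greedy step (Calinescu et al., 2011), and gradients at a look-ahead point are used in (Ene et al., 2019). For one player, steps 2 and 3 resemble the cross-entropy method (Rubinstein, 1999). The counting in Lemma 4 follows the pattern of iterative reweighting (Clarkson, 1995). Large multiplicative steps also save a doubly logarithmic factor in distributed matching (Bar-Yehuda et al., 2017).

### 4.1 CSOL's Convergence Analysis

Let $\mathbb E_t$ denote expectation conditional on the history before stage $t$. We require two properties of the estimates.

**Assumption 2.** For every stage $t$, action $a$ and number $w\ge0$,
$$\mathbb E_t\,(Q_{t,a}-g_a(p_t))_+\le\frac2T\,g_a(p_t),\tag{3}$$
$$\mathbb E_t\min\{Q_{t,a},w\}\ge\mathbb E_t\min\{Y_a(p_t),w\}-2\delta w.\tag{4}$$

The estimates of different actions may be dependent. The exact values $Q_t=g(p_t)$ satisfy (3) trivially and (4) by Jensen's inequality.

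**Lemma 3.** *The points $x_t$, $c_t$ and $p_t$ belong to $\mathcal P$, and $c_t\le c_{t+1}\le p_t$.*

**Proof:** Convexity gives $x_t\in\mathcal P$. Since $p_t-c_t=\delta(x_t+\nu)$, both $c_t$ and $p_t$ are nonnegative combinations of points of $\mathcal P$ with total weight at most
$$\mu T(1+4\delta)+2\delta=1-24\delta^2.$$
As $0\in\mathcal P$, they lie in $\mathcal P$.

Next, $\mu z_t\le\mu Kx_t\le\frac\delta2x_t\le\frac12(p_t-c_t)$, and $2\mu\le\frac12$. Step 4 therefore gives $c_t\le c_{t+1}\le p_t$. $\square$

Let $D_t=\{a:z_{t,a}=Kx_{t,a}\}$ be the set of actions whose cap binds in stage $t$.

**Lemma 4.** *The following hold for every sequence of estimates.*

*(a) Each action belongs to at most $\delta T$ of the sets $D_0,\dots,D_{T-1}$.*

*(b) If $\mathbf 1_O\in\mathcal P$, then $\langle Q_t,z_t\rangle\ge\sum_{a\in O\setminus D_t}Q_{t,a}$.*

**Proof:** We always have $x_{t+1,a}\ge(1-\vartheta)x_{t,a}$. If $a\in D_t$, the identity $\vartheta K/(1-\vartheta)=\delta L/2$ gives
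$$x_{t+1,a}=(1-\vartheta)(1+\delta L/2)\,x_{t,a}.$$
Moreover, $x_{0,a}\ge e^{-L}$ and $(1-\vartheta)^T=(1+L/T)^{-T}\ge e^{-L}$. If $a$ belongs to $d$ of the sets, then
$$1\ge x_{T,a}\ge e^{-2L}(1+\delta L/2)^d.$$
By (2), $d\le\delta T$.

For (b), let $y=\mathbf 1_{O\setminus D_t}$, which lies in $\mathcal P$. Moving from $z_t$ toward $y$ raises no coordinate in $D_t$, and all other caps are slack. Thus $z_t+\theta(y-z_t)$ is feasible in step 2 for small $\theta>0$. Optimality of $z_t$ gives $\langle Q_t,y-z_t\rangle\le0$. $\square$

Fix an optimal profile $O=\{o_1,\dots,o_s\}$. Divide its welfare among its actions by setting
$$w_{o_j}=\Phi(o_j\mid\{o_1,\dots,o_{j-1}\}),\qquad\text{so that}\qquad\sum_{a\in O}w_a=\Phi^*.$$
Let $\ell_t=\sum_{a\in O\cap D_t}w_a$ be the share whose cap binds in stage $t$. Lemma 4(a) gives, on every sample path,
$$\sum_{t<T}\ell_t\le\delta T\,\Phi^*.\tag{5}$$

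**Proposition 5.** *Under Assumptions 1 and 2,*
$$\mathbb E_tF(c_{t+1})-F(c_t)\ge\mu\big[(1-2\delta)\Phi^*-F(c_t)-\mathbb E_t\ell_t\big].$$

**Proof:** Write $g=g(p_t)$ and $b=F(p_t)-F(c_t)$. Both are determined before stage $t$. By Lemma 1(a),
$$b\ge\langle g,p_t-c_t\rangle\ge\delta\langle g,x_t\rangle.$$

Let $c'=c_t+2\mu(p_t-c_t)$. Lemma 1(b) gives $F(c')-F(c_t)\ge2\mu b$. Since $c'\le c_{t+1}\le p_t$, Lemma 1(a) gives $F(c_{t+1})-F(c')\ge\mu\langle g,z_t\rangle$. Hence
$$F(c_{t+1})-F(c_t)\ge\mu\big(2b+\langle g,z_t\rangle\big).\tag{6}$$

We next bound the error caused by choosing $z_t$ from estimates. By the cap and (3),
$$\mathbb E_t\langle Q_t-g,z_t\rangle\le K\sum_ax_{t,a}\,\mathbb E_t(Q_{t,a}-g_a)_+\le\delta\langle g,x_t\rangle\le b.\tag{7}$$

Finally, let $\alpha\sim p_t$. By submodularity, $\Phi(o_j\mid\alpha\cup\{o_1,\dots,o_{j-1}\})$ is at most $Y_{o_j}(p_t)$ and at most $w_{o_j}$. Summing over $j$,
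$$\sum_{a\in O}\min\{Y_a(p_t),w_a\}\ge\Phi(\alpha\cup O)-\Phi(\alpha)\ge\Phi^*-\Phi(\alpha).$$
Lemma 4(b) implies
$$\langle Q_t,z_t\rangle\ge\sum_{a\in O}\min\{Q_{t,a},w_a\}-\ell_t.$$
Take expectations, and use (4) and $\mathbb E_t\Phi(\alpha)=F(c_t)+b$. This gives
$$\mathbb E_t\langle Q_t,z_t\rangle\ge(1-2\delta)\Phi^*-F(c_t)-b-\mathbb E_t\ell_t.\tag{8}$$
When (7) and (8) are substituted into the conditional expectation of (6), the terms in $b$ cancel and the claim remains. $\square$

**Theorem 6.** *Under Assumptions 1 and 2, CSOL outputs $c_T\in\mathcal P$ with*
$$\mathbb E\,F(c_T)\ge(1-1/e-\varepsilon)\,\Phi^*.$$
*Its number of stages is*
$$T=O\!\left(\frac{\ln M}{\varepsilon\ln(1+\varepsilon\ln M)}\right).$$

**Proof:** Iterate Proposition 5 from $F(c_0)=0$ and apply (5):
$$\mathbb E\,F(c_T)\ge\big(1-(1-\mu)^T\big)(1-2\delta)\Phi^*-\mu\delta T\,\Phi^*.$$
By concavity of $v\mapsto1-e^{-v}$,
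$$1-(1-\mu)^T\ge1-e^{-(1-6\delta)}\ge(1-6\delta)(1-1/e).$$
Since $\mu T\le1$, the coefficient of $\Phi^*$ is at least
$$(1-1/e)(1-8\delta)-\delta\ge1-1/e-7\delta.$$
The bound on $T$ follows from (2), because $\ln(1+\varepsilon L/14)\ge\frac1{14}\ln(1+\varepsilon L)$. $\square$

### 4.2 Model-free CSOL

We now construct estimates from observed payoffs. A marginal contribution may be zero on most rounds and very large on a few. A sample mean would then need many observations to satisfy (3), so we discard the largest observations. Trimmed means are a classical tool (see Lugosi and Mendelson, 2021). The one-sided form below needs no bound on the range or the variance.

Let
$$B=\lceil2\delta^{-2}\ln T\rceil,\qquad k=\lfloor\delta B\rfloor.$$
The *trimmed score* of $B$ observations is the sum of the $B-k$ smallest, divided by $B$.

**Lemma 7.** *Let $Z$ be the trimmed score of $B$ independent copies of a nonnegative integrable random variable $Y$. Then, for every $w\ge0$,*
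$$\mathbb E(Z-\mathbb EY)_+\le\frac{\mathbb EY}{T},\qquad\mathbb E\min\{Z,w\}\ge\mathbb E\min\{Y,w\}-\delta w.$$

**Proof:** Let $H(y)$ count the observations above $y$, and let $G(y)=\Pr(Y>y)$. Then
$$Z=\frac1B\int_0^\infty(H(y)-k)_+\,dy,\qquad\mathbb EY=\int_0^\infty G(y)\,dy.$$
Consequently,
$$(Z-\mathbb EY)_+\le\int_0^\infty\frac{H(y)}B\,\mathbf 1\{H(y)>BG(y)+k\}\,dy.$$
By symmetry among the observations and Hoeffding's inequality, the expectation of the integrand is
$$G(y)\,\Pr\big(1+\mathrm{Bin}(B-1,G(y))>BG(y)+k\big)\le G(y)\,e^{-2(k-1)^2/B}.$$
Since $\delta B\ge4$, we have $k-1\ge\delta B/2$. The exponential is therefore at most $e^{-\delta^2B/2}\le1/T$. Integrating over $y$ proves the first inequality.

For the second, replace every observation by its minimum with $w$. The resulting trimmed score is at most $\min\{Z,w\}$. It is also at least the mean of the modified observations minus $kw/B$. Take expectations. $\square$

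**Theorem 8.** *In every submodular game with at most $m$ actions per player, CSOL is an uncoupled rule that attains efficiency $1-1/e-\varepsilon$ in the following numbers of rounds.*

*(a) With expected feedback:*
$$O\!\left(\frac{\ln m}{\varepsilon\ln(1+\varepsilon\ln m)}\right).$$

*(b) With realized feedback:*
$$O\big(\varepsilon^{-3}(\ln m+\varepsilon^{-1})\ln(2/\varepsilon)\big).$$

*(c) With payoff-based feedback:*
$$O\big(m\,\varepsilon^{-4}(\ln m+\varepsilon^{-1})\ln(2/\varepsilon)\big).$$

*The implied constants are absolute.*

**Proof:** In each case we verify Assumption 2 and apply Theorem 6.

For (a), a stage is one round and $Q_t=g(p_t)$.

For (b), a stage consists of $B$ independent plays of $p_t$. Let $Q_{t,a}$ be the trimmed score of the $B$ payoffs observed for $a$. Lemma 7 gives Assumption 2. To count rounds, put $v=\delta L/2$. From $\ln(1+v)\ge v/(1+v)$ we obtain $T\le5\delta^{-2}(1+v)$. From (2) we obtain $T\ln(1+v)\le4L/\delta$. Hence
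$$T\ln T\le T\ln(5\delta^{-2})+T\ln(1+v)=O\big(\delta^{-1}(L+\delta^{-1})\ln(1/\delta)\big),$$
which gives the stated bound on $TB$.

For (c), a stage consists of $\lceil2mB/\delta\rceil$ independent plays of $p_t$. If $a$ is played at least $B$ times, let $Q_{t,a}$ be the trimmed score of its first $B$ payoffs. Otherwise set $Q_{t,a}=0$. Because $p_{t,a}\ge\delta/m$, the expected number of plays of $a$ is at least $2B$. By the Chernoff bound, the second case has probability at most $e^{-B/4}\le\delta$.

Condition on the actions that the owner of $a$ takes during the stage. The payoffs observed for $a$ are then independent copies of $Y_a(p_t)$, since they depend only on the other players' draws. If there are fewer than $B$, complete the list with further independent copies, for the analysis only. The resulting trimmed score $Z$ satisfies Lemma 7. We have $Q_{t,a}\le Z$, with equality except on an event of probability at most $\delta$. This gives (3) and (4). The number of rounds is $O(mTB/\delta)$. $\square$

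Parts (a) and (b) extend to any exact potential game with potential $\Phi$ in which the feedback includes the payoff of idling. Subtracting that payoff recovers the marginal contributions.

## 5. Case Studies

We apply the results to two problems. Each also supplies a lower bound.

### 5.1 Multi-robot Coverage

Let each robot choose among at most $m$ sensing positions, and let idling mean that its sensor is off. Pay each robot the worth of the cells that it alone senses. This is the coverage task of Hasanbeig and Pavel (2018), without movement costs or flags on visited cells.

Theorem 8 applies whatever the number of robots, the distribution of worth, and the overlap between sensing regions. Restricted motion is also allowed. If each robot can travel between any two of its positions in $D$ moves, every round can be carried out in $D$ moves followed by a measurement.

For the lower bound we use the LOCAL model of distributed computing. In this model, adjacent vertices of a graph exchange arbitrary messages in synchronous rounds.

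**Theorem 9** (Kuhn et al., 2016). *Fix $\rho>0$. Suppose a randomized LOCAL algorithm returns, on every graph of maximum degree at most $\Delta$, a matching whose expected size is at least $\rho$ times the maximum. Then it needs $\Omega(\log\Delta/\log\log\Delta)$ rounds.*

**Proposition 10.** *Fix $\rho>0$. Suppose an uncoupled rule attains efficiency $\rho$ in $r$ rounds in all coverage games with at most $m$ actions per player. Then $r=\Omega(\log m/\log\log m)$ under each kind of feedback. With payoff-based feedback, $r\ge\rho m-1$.*

**Proof:** Take a graph of maximum degree at most $m$ and discard its isolated vertices. Place a player and a target of worth one at each vertex. A player may cover the target at any one neighbor. If the maximum matching has size $s$, then $\Phi^*\ge2s$.

One round of the game can be simulated in two LOCAL rounds. Each player sends its strategy and action to the neighboring targets, and the targets return the feedback.

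Suppose the final profile covers $W$ targets. Let each covered target select one player that covers it. The selected edges form a subgraph with maximum degree at most two and at least $W/2$ edges. Give these edges independent random priorities, and keep each edge that precedes all adjacent ones. This takes $O(1)$ further rounds and yields a matching of expected size at least $\mathbb EW/6\ge\rho s/3$. Theorem 9 now gives the first bound.

For the second, take one player with $m$ actions. A uniformly random one has worth one, and the others have worth zero. The $r$ trials and the final choice include the valuable action with probability at most $(r+1)/m$. $\square$

The same simulation shows that the first bound persists even if robots that can cover a common target may exchange arbitrary messages in every round. With expected feedback, such communication therefore cannot improve on CSOL by more than a constant factor for fixed $\varepsilon$.

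### 5.2 Parallel Submodular Maximization

Let $\Phi$ be monotone submodular on $n\ge2$ elements. The task is to maximize $\Phi$ over the independent sets of a matroid. An algorithm evaluates $\Phi$ in *batches*, and the queries in a batch may depend only on the answers in earlier batches. The number of batches is its *adaptivity*. Computation between batches, including access to the matroid, is not counted in this measure.

We use three known results.

**Theorem 11.**

*(a) (Calinescu et al., 2011.) Given a point $x$ in the independent-set polytope of a matroid, randomized pipage rounding returns an independent set $S$ with $\mathbb E\,\Phi(S)\ge F(x)$, where $F$ is the multilinear extension. It runs in polynomial time and does not evaluate $\Phi$.*

*(b) (Balkanski and Singer, 2018.) Under a cardinality constraint, a randomized algorithm with polynomially many value queries and a positive constant approximation ratio has adaptivity $\Omega(\log n/\log\log n)$.*

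*(c) (Nemhauser and Wolsey, 1978; Vondrák, 2013.) Under a cardinality constraint, no randomized algorithm with polynomially many value queries has a constant approximation ratio above $1-1/e$.*

**Theorem 12.** *For every rational $\varepsilon\in(0,1)$, there is a randomized polynomial-time algorithm that, for any matroid and any monotone submodular $\Phi$, returns an independent set $S$ with $\mathbb E\,\Phi(S)\ge(1-1/e-\varepsilon)\Phi^*$. Its adaptivity is*
$$O\!\left(\frac{\ln n}{\varepsilon\ln(1+\varepsilon\ln n)}\right),$$
*and it makes $O\big(n\,\varepsilon^{-3}(\ln n+\varepsilon^{-1})\ln(2/\varepsilon)\big)$ value queries.*

*Consequently, for every fixed ratio in $(0,1-1/e)$, the optimal adaptivity with polynomially many queries is $\Theta(\log n/\log\log n)$. This holds both for cardinality constraints and for general matroids.*

**Proof:** Delete the loops of the matroid. Regard each remaining element as a player with one action, so that $F$ is the multilinear extension. Let $\mathcal P$ be the independent-set polytope. It contains $0$ and every unit vector, so Assumption 1 holds with $\nu_a=1/n$ and $M=n$.

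Run CSOL with the estimates of Theorem 8(b). For a sample $\alpha\sim p_t$, all marginal contributions follow from $\Phi(\alpha)$ and the values of the sets that differ from $\alpha$ in one element. A stage is thus a single batch of at most $(n+1)B$ queries. Theorem 6 applies, and rounding $c_T$ by Theorem 11(a) requires no further batch. The query bound follows from the bound on $TB$.

Step 2 takes polynomial time, since a matroid polytope admits polynomial-time separation (Cunningham, 1984). Its feasible region is a polymatroid whose vertex coordinates are integer combinations of $1$ and the caps. Choosing a vertex in each stage therefore keeps the bit lengths polynomial.

The matching lower bound is Theorem 11(b). $\square$

**Corollary 13.** *With realized or payoff-based feedback, no rule attains a constant efficiency above $1-1/e$ in all submodular games in a number of rounds polynomial in $N$ and $m$.*

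**Proof:** Given a cardinality constraint with bound $N$, give each of $N$ players its own copy of the ground set. Define the welfare of a set of copies to be the value of the underlying elements. This welfare is monotone submodular and has the same optimum. Each round can be simulated with $O(Nm)$ value queries, so Theorem 11(c) applies. $\square$

## 6. Conclusion

Section 3 showed that simultaneous revisions and temperature control do not lift log-linear learning above efficiency $1/2$ in subexponential time. Section 4 showed that capping the best response in update (1), and accumulating the results in a second aggregate, gives efficiency $1-1/e-\varepsilon$ in time independent of the number of players. By Section 5, the number of stages is optimal for fixed $\varepsilon$, both for uncoupled players with expected feedback and for a central planner with parallel value queries.

Some gaps remain. The bound for realized feedback is within a factor $\log\log m$ of the lower bound, and the payoff-based bound is within a factor $\log m$. We have not determined the optimal dependence on $\varepsilon$. Theorem 2 does not cover revision probabilities that depend on the action being played.
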